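# Energy Games Under Negation: Exact Complexity and Sufficient Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy objective has two readings: some battery of finite capacity never runs empty, or some finite initial credit suffices when energy accumulates without limit. In ω-regular energy games, a finite capacity is known to be as good as an unlimited one. Specifications that make assumptions about the environment's resources, however, place energy objectives under negation.

We study two-player turn-based games on finite graphs whose winning condition is an arbitrary Boolean combination of energy objectives, where the capacity or credit may depend on the play. Under the first reading, deciding the winner is complete for alternating exponential time with polynomially many alternations. It is therefore polynomial-time equivalent to the first-order theory of real addition. For each fixed number of objectives, polynomial capacities suffice in a normal form of the game, and the problem is solvable in pseudo-polynomial time. Under the second reading, the problem is undecidable.

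## 1. Introduction

*Energy games* [CdAHS03, BFL+08] model a controller that produces and consumes a resource while interacting with an adversarial environment. The resource either accumulates without limit or is kept in a battery that discards whatever exceeds its capacity. Amram, Maoz, Pistiner and Ringert [AMPR20] showed that this choice does not affect the winner when one energy objective is conjoined with an ω-regular condition. For a fixed condition, a capacity polynomial in the number of states and the largest weight is sufficient.

Their energy μ-calculus has a negation, which passes to the opponent's view of the same game. Reactive specifications need more, because they have the form "assumptions imply guarantees" and both sides may concern resources.

For a weight function $c$, let $\mathsf{Cap}(c)$ say that some finite capacity suffices along the play. Let $\mathsf{Cred}(c)$ say that some finite initial credit suffices under unlimited accumulation. A typical specification is

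$$\bigwedge_{i\in I}\mathsf{Cap}(c_i)\ \Rightarrow\ \Big(\varphi\wedge\bigwedge_{j\in J}\mathsf{Cap}(c_j)\Big),\tag{1}$$

with $\varphi$ a Büchi condition. For example, if every input stream respects its rate up to bounded bursts, then all buffers stay bounded and maintenance recurs.

We treat arbitrary Boolean combinations. These include parity, GR(1) and Muller conditions, since an edge set $F$ is visited finitely often exactly when $\mathsf{Cap}(-1_F)$ holds. We prove three results.

1. **Exact complexity.** Games with Boolean combinations of $\mathsf{Cap}$ objectives are complete for $\mathrm{AEXP(poly)}$, alternating exponential time with polynomially many alternations (Thm. 4.1). By [Ber80], they are polynomial-time equivalent to the first-order theory of $(\mathbb R,+,<)$.

2. **A sufficient upper bound.** Each such game reduces to a normal form, an ordered chain of batteries. For chains of fixed length, capacities polynomial in the number of vertices and the largest weight give the correct winner (Thm. 4.2). Hence games with a fixed number of objectives are solvable in pseudo-polynomial time. We prove that the exponents exist, but give no estimate for them.

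3. **Undecidability without capacities.** With $\mathsf{Cred}$ in place of $\mathsf{Cap}$, already the games of Eq. 1 are undecidable (Thm. 5.2). Negation thus separates the two readings that [AMPR20] showed to agree.

The main idea is to replace a battery by a *price* for its energy, chosen by the opponent of its holder (Sect. 3). A price may depend on the capacities of the other batteries, so it may be infinitesimal at several scales. Sect. 4 represents such prices by finite words and shows that few rounds of pricing are needed. Sect. 5 uses prices in the other direction, to simulate quantifiers over the reals.

### 1.1. Related Work

#### 1.1.1. Energy Games

Energy parity games were solved in [CD12]. Conjunctions of energy objectives with unknown initial credit are coNP-complete [VCD+15], also with a parity condition [CRR14]. They are solvable in pseudo-polynomial time when the dimension and the number of priorities are fixed [JLS15, CJLS17]. Thm. 4.2 extends this to Boolean combinations.

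The last two papers are the closest in technique. There, one player refutes the boundedness of a vector of counters by choosing lexicographic sequences of half spaces. Our prices play this role for both players, at nested scales. We also use ideas from good-for-energy strategies [CD12], attractor decompositions [Zie98], and approachability [Bla56].

#### 1.1.2. Boolean Combinations and Resource Assumptions

Games with Boolean combinations of mean-payoff objectives are undecidable [Vel15]. Kupferman and Shamash Halevy [KS22] give energy to both players, with given initial credits. They prove decidability with one dimension per player and undecidability beyond it. Thm. 5.2 concerns credits that are chosen separately for each play.

With *given* capacities, battery conditions are regular, and their Boolean combinations fall under [LPR18]. Boolean combinations of boundedness conditions on counters *without decrements* are covered by [Boj14].

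## 2. Preliminaries

### 2.1. Arenas and Games

An *arena* $X$ is a finite directed multigraph without dead ends, whose vertices are divided between player 0 and player 1. The opponent of $P$ is $\bar P$. Each edge has a label $w(e)\in\mathbb Z^{k+1}$, with coordinates $0,\dots,k$, and coordinate $0$ is always $1$. Let $K$ bound the absolute values of all entries. We say that $X$ has *size at most* $N$ if $N\ge2$ is an integer with $|X|K\le N$, where $|X|$ counts vertices.

A *form* is a vector $z\in\mathbb R^{k+1}$, and $\|z\|$ is its $\ell_1$-norm. The $z$-weight of a finite path is $z(\rho)=z\cdot w(\rho)$, where $w(\rho)$ is the sum of its labels. The unit vectors are $c_0,\dots,c_k$. For $z\ne0$, let $\mathrm{gap}_M(z)$ be the least nonzero value of $|z\cdot x|$ over integer vectors $x$ with entries in $[-M,M]$.

An *objective* $\Omega$ is a prefix-independent Borel set of label sequences, namely those won by player 0. Such games are determined [Mar75]. We say that $P$ *wins $\Omega$ on $X$* if $P$ wins from every vertex of $X$. A *$P$-subarena* is a subgraph without dead ends that retains all edges leaving its $\bar P$-vertices. Two facts are standard.

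- **(F1)** $P$ wins from $v$ iff $v$ lies in a $P$-subarena on which $P$ wins. Hence $P$ wins on $X$ iff $\bar P$ wins on no nonempty $\bar P$-subarena.
- **(F2)** If $P$ wins on $X$, then $P$ wins on every $\bar P$-subarena, such as the complement of a $P$-attractor.

### 2.2. Energy Objectives

An initially full battery of capacity $b$ never runs empty iff every infix of the play has weight at least $-b$. Accordingly, $\mathsf{Cap}(c)$ consists of the plays whose *infixes* have $c$-weights bounded below. The set $\mathsf{Cred}(c)$ consists of those whose *prefixes* have $c$-weights bounded below.

Our proofs use a two-sided variant. For an integer $a\ge1$, let $\mathsf B_a(c)$ contain the plays that have a suffix all of whose infixes satisfy $|c(\rho)|\le a$. Put $\mathsf B_\infty(c)=\bigcup_a\mathsf B_a(c)=\mathsf{Cap}(c)\cap\mathsf{Cap}(-c)$.

**Definition 2.1** (Lists). A *battery* is a triple $B=(c,P,a)$ of a unit vector, a *holder*, and a capacity $a\le\infty$. We build objectives as follows.

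- In $\top_P$, player $P$ wins every play.
- In $[B,\Omega]$, the holder loses the plays outside $\mathsf B_a(c)$. The other plays are decided by $\Omega$.
- In $[z,\Omega]$, player 0 wins if the $z$-weights of the prefixes tend to $+\infty$, and player 1 wins if they tend to $-\infty$. The other plays are decided by $\Omega$.

We flatten nested brackets into *lists*. In a list, $B_j$ denotes $(c_j,P_j,a_j)$, and the indices of the batteries increase. A *chain* is a list $[B_1,\dots,B_k,\top_R]$.

**Lemma 2.2** (Normal form). *A game with a Boolean combination of $k$ $\mathsf{Cap}$ objectives reduces to a chain of $k(k+1)$ batteries of infinite capacity. The arena grows by a factor $2^{O(k^2)}$, and $K$ at most doubles.*

The proof is in Appx. A.

## 3. Pricing a Battery

In this section $X$ has size at most $N$, and $\Omega$ is an arbitrary objective. No bound depends on $\Omega$. The proofs of Lem. 3.1 and Lem. 3.3 are in Appx. A.

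### 3.1. Batteries and Forms

**Lemma 3.1.** *Let $B=(c,P,a)$ with $a<\infty$.*

1. *If $P$ wins $[B,\Omega]$ on $X$, then $P$ can win from every vertex while keeping $|c(\rho)|\le N(a+1)$ on all infixes.*
2. *There is a finite set $\mathcal Y$ of arenas of size at most $N(a+1)^2$, independent of $\Omega$, such that $\bar P$ wins $[B,\Omega]$ on $X$ iff $\bar P$ wins $\Omega$ on every $Y\in\mathcal Y$. Hence the winning regions of $[B,\Omega]$ depend only on those of $\Omega$ in finitely many arenas of that size.*
3. *For all sufficiently large $a_1$, then all sufficiently large $a_2$, and so on, $[B_1,\dots,B_r,\Omega]$ has the same winning regions in $X$ as with $a_1=\dots=a_r=\infty$.*

**Definition 3.2** (Certificates). A *certificate* of player 0 for $z$ is a $0$-subarena $H$ containing all vertices, with some of its edges marked *strict*. A simple cycle of $H$ must have positive $z$-weight if it contains a strict edge, and weight zero otherwise. The *core* is obtained by deleting the strict edges and all vertices from which player 0 can force a strict edge within $H$. Certificates of player 1 are dual, with negative weights.

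**Lemma 3.3.** *$P$ wins $[z,\Omega]$ on $X$ iff $P$ has a certificate for $z$ and wins $\Omega$ on its core.*

A certificate gives a *canonical strategy*. Outside the core, it forces a strict edge as quickly as possible. In the core, it follows a strategy that wins $\Omega$ there, restarted after every strict edge.

Take $P=0$, and let $\rho$ be an infix with $s$ strict edges. Decomposing $\rho$ into a simple path and simple cycles gives

$$z(\rho)\ \ge\ \gamma\,(s/N-1)-N\|z\|\tag{2}$$

for every $\gamma\ge0$ that is at most each positive weight of a simple cycle.

The strict edges cut the play into pieces, each a path in the core followed by at most $|X|$ edges. So if the core strategies keep the $y$-weight of every infix at least $-D$, then

$$y(\rho)\ \ge\ -(s+1)(D+N\|y\|).\tag{3}$$

**Lemma 3.4** (Splitting). *If $z\neq0$ and $\|y\|<\mathrm{gap}_N(z)/(2N^2)$, then $[z+y,\Omega]$ and $[z,y,\Omega]$ have the same winning regions in $X$.*

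*Proof.* By symmetry and (F1), we may assume that player 0 wins $[z,y,\Omega]$ on $X$. She plays canonically for $z$, and canonically for $y$ in the core. By Eqs. 2 and 3, a prefix with $s$ strict edges has $(z+y)$-weight at least $(\mathrm{gap}_N(z)/N-2N\|y\|)s$ minus a constant. So she wins $[z+y,\Omega]$ if $s\to\infty$. Otherwise the $z$-weights are bounded, and the two objectives agree on the play. ∎

### 3.2. Prices

The next lemma moves a form in front of a battery. The holder must win at every real price $\mu$ and at the two infinite prices.

**Lemma 3.5** (Pricing). *There is an absolute constant $\beta$ with the following property. Let $z\ne0$ and $B=(c,P,a)$ with $a<\infty$. Suppose that, on $X$, player $P$ wins*

$$[z-\mu c,B,\Omega]\ \text{ for all }\mu\in\mathbb R,\qquad[c,z,\Omega],\qquad[-c,z,\Omega].$$

*Then $P$ wins $[(c,P,a'),z,\Omega]$ on $X$ whenever $a'\ge(Na\|z\|/\mathrm{gap}_{2N^2}(z))^\beta$.*

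*Proof.* Assume $P=0$ and $\|z\|=1$. Put

$$g=\mathrm{gap}_{2N^2}(z),\quad D=N(a+2),\quad\theta=\frac g{2N^2D},\quad\eta=\frac\theta{ND},\quad m=\Big\lceil\frac{2N^2+1}\eta\Big\rceil.$$

For each integer $i\in[-m,m]$ we find a strategy $\sigma_i$, playable from every vertex, whose finite plays satisfy

$$(z-i\eta c)(\rho)\ \ge\ \eta\,|c(\rho)|-9N^3.\tag{4}$$

Moreover, its infinite plays with bounded $c$-weights will lie in $[z,\Omega]$. This second property holds for every strategy that wins one of the assumed objectives.

*The strategies for $|i|<m$.* Consider a canonical strategy for $[z-\mu c,B,\Omega]$ that uses Lem. 3.1(1) in the core. Eq. 3 gives $|c(\rho)|\le(s+1)D$. Hence, for every $\gamma\le1$ admissible in Eq. 2,

$$(z-\mu c)(\rho)\ \ge\ \frac\gamma{ND}|c(\rho)|-2-N(1+|\mu|).$$

Call $z(C)/c(C)$ a *breakpoint* if $C$ is a simple cycle with $c(C)\ne0$.

Suppose $i\eta$ is within $\theta$ of a breakpoint $\mu=z(C)/c(C)$. A simple cycle $C'$ has $(z-\mu c)$-weight $z\cdot x/c(C)$, where $x=c(C)w(C')-c(C')w(C)$ has entries in $[-2N^2,2N^2]$. So $\gamma=g/N$ is admissible, and the slope above is $2\theta$. Replacing $\mu$ by $i\eta$ loses at most $\theta|c(\rho)|$, which gives Eq. 4.

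If no breakpoint is that close, take $\mu=i\eta$. Then $\gamma=\theta$ is admissible, and Eq. 4 follows again.

*The extreme strategies.* Let $\sigma_m$ be canonical for $[-c,z,\Omega]$, playing canonically for $z$ in the core. Eq. 2 gives $c(\rho)\le N$ and $s\le N(N+1-c(\rho))$. Eq. 3 then gives
$$z(\rho)\ge-2N(s+1)\ge2N^2c(\rho)-6N^3.$$
Since $1\le m\eta-2N^2\le2$, Eq. 4 follows. The strategy $\sigma_{-m}$ is symmetric and keeps $c(\rho)\ge-N$.

*Combining them.* Fix an integer $L>2N$, and let $\ell$ be the $c$-weight of the play so far. Player 0 starts in mode $0$. In mode $i$ she plays $\sigma_i$ afresh until $|\ell-iL|\ge L$. She then enters mode $i+1$ or $i-1$, according to the sign of $\ell-iL$. The extreme modes are never left outwards, so $|\ell|\le(m+1)L$ throughout.

A completed phase has $c$-weight within $2K$ of $\pm L$. Put $\phi_i=\eta Li^2/2$. By Eq. 4, a phase leading from mode $i$ to mode $i\pm1$ has $z$-weight at least

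$$(\eta\pm i\eta)L-O(N^3)=\phi_{i\pm1}-\phi_i+\eta L/2-O(N^3).$$

Choose $L=O(N^3/\eta)$ so that this is at least $\phi_{i\pm1}-\phi_i+1$. Eq. 4 also bounds the loss within a phase. So if there are infinitely many phases, the $z$-weights tend to $+\infty$. Otherwise the last phase is an infinite $\sigma_i$-play with bounded $c$-weights, and it lies in $[z,\Omega]$.

The capacity $2(m+1)L$ suffices, and it is polynomial in $N$, $a$ and $1/g$. ∎

### 3.3. Pricing Behind Other Batteries

**Definition 3.6** (Tests). Let $\Theta=[B_1,\dots,B_r,z,\Omega]$ with $r\ge1$, and let $P$ hold $B_r$. The *tests* of $\Theta$ are:

- (a) $[B_1,\dots,B_{r-1},z-\mu c_r,B_r,\Omega]$, for every $\mu\in\mathbb R$;
- (b) the lists obtained by replacing one battery $B_i$ held by $P$, with $i\le r$, by the form $c_i$ or $-c_i$.

Adding bounded weights does not affect divergence. So **a play that $P$ wins in $\Theta$ is won by $P$ in every test.** A converse holds once the capacities of $P$ are enlarged.

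**Proposition 3.7.** *Let $z\ne0$ and $a_1,\dots,a_r<\infty$. Put $N_1=N$ and $N_{i+1}=N_i(a_i'+1)^2$, where*

$$a_i'=\begin{cases}a_i&\text{if }P_i\ne P,\\2N_i(a_i+3)&\text{if }P_i=P,\ i<r,\\\lceil(N_ra_r\|z\|/\mathrm{gap}_{2N_r^2}(z))^\beta\rceil&\text{if }i=r.\end{cases}$$

*If $P$ wins all tests of $\Theta$ on $X$, then $P$ wins $\Theta$ on $X$ with the capacities $a_1',\dots,a_r'$.*

*Proof.* Assume $P=0$ and induct on $r$. The case $r=1$ is Lem. 3.5. Otherwise write $\Theta=[B_1,\Theta']$. Player 0 wins $[B_1,\tau]$ for every test $\tau$ of $\Theta'$. If player 1 holds $B_1$, apply the induction hypothesis to each arena of Lem. 3.1(2).

Suppose player 0 holds $B_1$. Then she also wins $[\pm c_1,\Theta']$. Let $H_\pm$ be the certificates and $\sigma_\pm$ their canonical strategies. Put $M=N(a_1+3)$. Let $Y$ consist of the pairs $(v,\ell)$, with $\ell\in\mathbb Z$, such that

- $\ell+c_1(\rho)\ge-M$ for every path $\rho$ of $H_+$ from $v$, and
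- $\ell+c_1(\rho)\le M$ for every path $\rho$ of $H_-$ from $v$.

The edges of $Y$ are those of $X$, updating $\ell$ by their $c_1$-weight. Every pair in $Y$ has $|\ell|\le M$. By Eq. 2, every pair with $|\ell|\le M-N$ is in $Y$.

The edges of player 1 belong to both $H_+$ and $H_-$, so they stay in $Y$. An edge of $H_+$ stays in $Y$ when $\ell\le0$, and an edge of $H_-$ stays in $Y$ when $\ell\ge0$. Thus $Y$ is an arena of size at most $N_2$ that retains all moves of player 1.

Player 0 wins every test $\tau$ of $\Theta'$ on $Y$. From $\ell<0$ she plays $\sigma_+$ until $\ell\ge0$, and from $\ell>0$ she plays $\sigma_-$ until $\ell\le0$. If this phase lasts forever, the $c_1$-weights are bounded, so the play lies in $\Theta'\subseteq\tau$. Otherwise the phase ends with $|\ell|\le K$. She then switches to the strategy of Lem. 3.1(1) for $[B_1,\tau]$, which keeps $|\ell|\le M-N$.

By induction she wins $\Theta'$ on $Y$ with the enlarged capacities. Playing from $(v,0)$ also keeps every infix within $2M=a_1'$. ∎

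## 4. Solving Games with Finite Capacities

**Theorem 4.1.** *The following problem is $\mathrm{AEXP(poly)}$-complete under polynomial-time reductions. Given an arena with labels in binary, a vertex, and a Boolean formula over $\mathsf{Cap}(c_1),\dots,\mathsf{Cap}(c_k)$, decide whether player 0 wins from that vertex.*

**Theorem 4.2.** *For every $k$ there are integers $e_1,\dots,e_k$ with the following property. In every arena of size at most $N$, every chain of $k$ batteries has the same winning regions with the capacities $N^{e_1},\dots,N^{e_k}$ as with infinite capacities. Consequently, for each fixed $k$, the problem of Thm. 4.1 is solvable in time polynomial in the input length and $K$.*

This section proves Thm. 4.2 and the upper bound of Thm. 4.1. The ultrapower below is used only in the proofs. The algorithm computes with rational numbers.

### 4.1. Separated Scales

Fix a non-principal ultrafilter $\mathcal U$ on the positive integers, and read $\mathcal Un$ as "for a set of $n$ in $\mathcal U$". Call a set of tuples $n=(n_1,\dots,n_k)$ *large* if membership in it holds $\mathcal Un_1\cdots\mathcal Un_k$. *Internal* objects are functions of $n$, identified when they agree on a large set. The internal reals form a real closed field ${}^*\mathbb R$. By Łoś's theorem, Sect. 3 applies to internal arenas, forms and capacities.

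Fix an internal integer $t\ge2$. We consider internal arenas of size at most $t$. For $1\le j\le k$, let $O_j$ be the ring of those $x$ with $|x|\le t^f$ for some integer function $f(n_1,\dots,n_{j-1})$. Let $O_{k+1}={}^*\mathbb R$. Call $x$ *$j$-infinitesimal* if $x=0$ or $1/x\notin O_j$.

We use the following fact [vdDL95]. If $O$ is a convex subring of a real closed field, then every maximal subfield of $O$ is real closed and maps onto the residue field of $O$.

Put $\mathbb F_{k+1}={}^*\mathbb R$. For $j=k,\dots,1$, choose a maximal subfield $\mathbb F_j$ of $\mathbb F_{j+1}\cap O_j$ that contains all internal integers of $O_j$. This is possible because their quotients lie in $\mathbb F_{j+1}\cap O_j$. Two properties follow.

- **(S1)** Every element of $O_j$ is an element of $\mathbb F_j$ plus a $j$-infinitesimal.
- **(S2)** If $z\ne0$ has entries in $\mathbb F_j$ and $1\le M\in O_j$, then $\mathrm{gap}_M(z)$ is a nonzero element of $\mathbb F_j$. Its inverse therefore lies in $O_j$.

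Let $\Phi(a_1,\dots,a_k)$ be an internal statement that is monotone in each capacity, such as "$P$ wins a given list on $X$". It holds *in the limit* if

$$Q_1a_1\in O_1\ \cdots\ Q_ka_k\in O_k:\ \Phi,$$

where $Q_j$ means "for all sufficiently large integers". By monotonicity, $Q_j$ is $\exists$ if increasing $a_j$ preserves $\Phi$, and $\forall$ otherwise. In particular, limits commute with negation.

We may restrict to $a_j=t^{e_j}$, with $e_j$ a function of $n_1,\dots,n_{j-1}$. By Łoś's theorem and choice, the limit is then expressed by the prefix

$$\mathsf L=Q_1e_1\,\mathcal Un_1\cdots Q_ke_k\,\mathcal Un_k.$$

**Lemma 4.3** (Exchange). *Let $\Phi(e,n,\xi)$ be monotone in each $e_j$, in a direction that depends only on $j$, and let $\xi$ range over any nonempty set. Then $\mathsf L\,\forall\xi\,\Phi(e,n,\xi)$ holds iff $\mathsf L\,\Phi(e,n,\xi(n))$ holds for every function $\xi(n)$.*

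The proof is in Appx. B. The lemma says that limits commute with quantifiers over internal objects.

**Lemma 4.4.** *Consider the first form of a list. Let $B_j$ be the battery directly before it, or put $j=1$ if there is none. Let $z$ have entries in $\mathbb F_j$.*

1. *If the form is $z+y$ and $\|y\|$ is $j$-infinitesimal, replacing it by the two forms $z,y$ does not change who wins on $X$ in the limit.*
2. *If the form is $z\neq0$ and $P$ holds the battery $B_j$ before it, then $P$ wins the list on $X$ in the limit iff $P$ wins each test, with $\mu\in{}^*\mathbb R$, on $X$ in the limit.*

*Proof.* (1) The case $z=0$ is trivial. Otherwise fix any capacities $a_i\in O_i$. By Lem. 3.1(2), it suffices to compare the two tails on arenas whose size lies in $O_j$. By (S2), Lem. 3.4 applies to these arenas.

(2) One direction holds play by play. For the other, Lem. 4.3 shows that in the limit $P$ wins all tests simultaneously. In Prop. 3.7, each $a_i'$ depends only on the capacities up to $a_i$, and it lies in $O_i$ by (S2). Only capacities of $P$ change. They are existentially quantified, so $a_i'$ may be chosen in place of $a_i$. ∎

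### 4.2. Words

A *frame* is a decreasing sequence $m_1,\dots,m_s$ of positive elements of ${}^*\mathbb R$ with *labels* $g_1,\dots,g_{s-1}\in\{1,\dots,k\}$. Each ratio $m_{i+1}/m_i$ must be $g_i$-infinitesimal and lie in $\mathbb F_{g_i+1}$.

A *word* is a sequence $y_1g_1y_2\cdots g_{s-1}y_s$ of forms, called *letters*, separated by labels. If the letters have entries in $\mathbb F_1$, then $\sum_im_iy_i$ *realizes* the word for any frame with these labels.

A *shift* of a word of length $s$ along $c$ is obtained in two steps.

1. Insert zero letters anywhere, up to a total length of $(k+1)s$. Choose the labels so that the largest label between two consecutive old letters is their old label.
2. Subtract a scalar multiple of $c$ from each letter.

**Lemma 4.5.** *Let $z$ realize a word $W$, and let $c$ be a unit vector. Every $z-\mu c$ with $\mu\in{}^*\mathbb R$ realizes a shift of $W$ along $c$ with scalars in $\mathbb F_1$. Conversely, every such shift is realized by some $z-\mu c$.*

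The proof is in Appx. B.

A *symbolic list* has words in place of forms and ends in some $\top_R$. The *rank* of a letter is the number of batteries before it.

Consider the first word, with $j$ as in Lem. 4.4. Its *leading block* is its longest prefix in which all labels are below $j$. Scaling a realization so that $m_1=1$ does not change the objective. The block then contributes a form over $\mathbb F_j$, and the rest is $j$-infinitesimal. By Lem. 4.4(1), the block may be cut off as a separate word.

Let $U$ be the space of vectors that lie in the span of the cycle labels of $X$ and are annihilated by $c_i$ for every battery $B_i$ before the block. The block is *redundant* if all its letters vanish on $U$.

A realization of a redundant block is a combination of these $c_i$ plus a form that vanishes on all cycles. Its weights are therefore bounded on every play that the earlier batteries do not decide. Deleting it leaves the objective on $X$ unchanged.

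### 4.3. The Algorithm

To *normalize* a symbolic list on $X$, repeatedly apply the first applicable rule below.

- If a battery of $\bar R$ stands directly before $\top_R$, delete it.
- If the leading block is redundant, delete it.
- If there are batteries but no word, replace $\top_R$ by $(-1)^Rc_0,\top_{\bar R}$.

The first and third rules do not change the objective. The process terminates, because a battery is deleted between any two uses of the third rule.

**Algorithm 4.6.** The value $\mathrm{Win}(X,P,\Lambda)$ is true if $X$ is empty. Otherwise normalize $\Lambda$, make its leading block (if any) a separate word, and take the first applicable step.

1. If $\Lambda=\top_R$, return whether $R=P$.
2. If $\Lambda=[y,\Lambda']$ begins with a letter, return whether some certificate of $P$ for $y$ has a core $T$ with $\mathrm{Win}(T,P,\Lambda')$.
3. If $\bar P$ holds the battery $B_j$ directly before the block, return whether $\mathrm{Win}(Y,\bar P,\Lambda)$ fails for every nonempty $\bar P$-subarena $Y$.
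4. Otherwise, return whether $\mathrm{Win}(X,P,\Lambda')$ holds for all tests $\Lambda'$. In tests of type (a), the shifts of the block along $c_j$ take the place of the forms $z-\mu c_j$.

**Lemma 4.7.** *The recursion has depth $O(k^2)$.*

*Proof.* Let $\delta\le2k+1$ be the number of batteries plus the dimension of the span of the cycle labels. It never increases, and tests of type (b) decrease it. Step 2 also decreases it: $y$ vanishes on all cycles of the core but, not being redundant, not on all cycles of $X$.

While $\delta$ is constant, step 3 is followed by step 4. The block there has a letter $y$ that does not vanish on $U$. Since $c_j$ vanishes on $U$, the letter $y-\mu c_j$ does not vanish on $U$, nor on the larger space that belongs to the next lower rank. So after a test of type (a), normalization stops inside the new word, and the rank of the leading block drops. Hence $\delta$ decreases at least once in every $2k+2$ calls. ∎

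Step 4 ranges over real scalars. The test-point method of [FR75] makes it finite. Put $M_0=((k+1)N)^{k+1}$ and $M_r=2M_{r-1}^2$. Call two forms *$r$-equivalent* if they have the same sign on every integer vector with entries in $[-M_r,M_r]$.

For a letter $y$ of rank $r$ in step 4, consider the ratios $(y\cdot x)/(c_j\cdot x)$, where $x$ is an integer vector with entries in $[-M_{r-1},M_{r-1}]$. The *test points* of $y$ are these ratios, their pairwise midpoints, and the ratios plus or minus $1$.

**Lemma 4.8.** *Replacing letters of rank $r$ by $r$-equivalent ones does not change $\mathrm{Win}$. In step 4, the scalar for each letter, including inserted zeros, may be restricted to its test points.*

*Proof.* We induct on the depth. By Cramer's rule, $U$ is spanned by integer vectors with entries in $[-M_0,M_0]$. So redundancy depends only on $0$-equivalence classes, and so do certificates. Ranks never increase.

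The $(r-1)$-class of $y-\mu c_j$ is determined by the signs of $y$ on the vectors with $c_j\cdot x=0$ and by the position of $\mu$ among the ratios. Every position is taken by a test point.

The order of two ratios is determined by the sign of $y$ on $(c_j\cdot x')x-(c_j\cdot x)x'$, whose entries lie in $[-M_r,M_r]$. Hence $r$-equivalent letters produce the same $(r-1)$-classes as $\mu$ varies. ∎

### 4.4. Correctness and a Sufficient Upper Bound

**Proposition 4.9.** *Let $X$ be an internal arena of size at most $t$. Let $\Lambda$ be a finite symbolic list with letters over $\mathbb F_1$, and let $\Theta$ be obtained by realizing each of its words. Then $\mathrm{Win}(X,P,\Lambda)$ holds iff $P$ wins $\Theta$ on $X$ in the limit.*

*Proof.* We induct on the recursion depth, which is an ordinary integer by Lem. 4.7. Normalizing and cutting preserve the right-hand side, as shown above.

Step 1 is immediate. Step 2 follows from Lem. 3.3 and step 3 from (F1). In both, Lem. 4.3 moves the quantifier over subarenas across the limit.

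In step 4 the block has a nonzero letter, so its realization is nonzero. Lem. 4.4(2) reduces the right-hand side to the tests with $\mu\in{}^*\mathbb R$. By Lem. 4.5 and induction, all of these are won iff $\mathrm{Win}$ holds for all symbolic tests with scalars in $\mathbb F_1$. Each $M_r$ lies in $O_1$, so all test points lie in $\mathbb F_1$. Lem. 4.8 finishes the step. ∎

*Proof of the upper bound in Thm. 4.1.* Apply Prop. 4.9 to an ordinary arena and a chain $\Lambda$, with $t=N$. Nothing then depends on $n$, and Lem. 3.1(3) gives

$$\mathrm{Win}(X,P,\Lambda)\iff P\text{ wins }\Lambda\text{ on }X\text{ with infinite capacities.}\tag{5}$$

Words have length at most $(k+1)^k$, and each letter is shifted at most $k$ times. Using test points and clearing denominators, all letters are integer vectors with $2^{O(k)}\log N$ bits.

By (F1), it suffices to guess a $0$-subarena containing the given vertex and evaluate $\mathrm{Win}$ on it. A certificate is checked by choosing a simple cycle universally. This takes alternating time $k^{O(k)}$ times a polynomial in the encoding length of $X$, with $O(k^2)$ alternations. Together with Lem. 2.2, the problem lies in $\mathrm{AEXP(poly)}$. ∎

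*Proof of Thm. 4.2.* Fix the holders, the last entry of the chain, and a player $P$. Let $\xi=(X,N)$ range over arenas with a size bound. Let $\Phi(e,\xi)$ say that if $P$ wins the chain on $X$ with infinite capacities, then $P$ wins it on $X$ with the capacities $N^{e_j}$.

A function $\xi(n)$ is an internal arena with a size bound. Eq. 5 transfers to it. Prop. 4.9 with $t=N$ therefore gives $\mathsf L\,\Phi(e,\xi(n))$. By Lem. 4.3,

$$Q_1e_1\cdots Q_ke_k\ \forall\xi:\ \Phi(e,\xi).$$

The quantifier "for all sufficiently large" commutes with finite conjunctions. So one vector $e$ serves both players and all chains of length $k$. Applying $\Phi$ to the two winning regions proves the first claim.

The objective $\mathsf B_a(c)$ has a deterministic co-Büchi automaton with at most $(a+1)^2$ states. It tracks the largest and smallest weight of a suffix, and restarts on overflow. A chain with polynomial capacities is thus a parity game of pseudo-polynomial size with $O(k)$ priorities. Lem. 2.2 gives the second claim. ∎

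## 5. Lower Bounds

### 5.1. Hardness with Finite Capacities

A *term* is built from affine functions with integer coefficients using $\min$, $\max$ and $+$. The following lemma is proved in Appx. C.

**Lemma 5.1.** *For every language in $\mathrm{AEXP(poly)}$, one can map inputs in polynomial time to expressions*

$$\mathrm{opt}_k\,\mu_k\ \cdots\ \mathrm{opt}_1\,\mu_1\ F(\mu)$$

*whose value is positive for members and negative for non-members. Here $F$ is a term, and each $\mathrm{opt}_j$ is a minimum or a maximum over $[0,1]$.*

*Proof of the lower bound in Thm. 4.1.* Let $\lambda-1$ be the sum of the absolute values of all coefficients of $F$. Form a term $F^+$ by adding $\lambda\max(0,-\mu_j,\mu_j-1)$ for each minimized variable, and subtracting it for each maximized one. Since $F$ is $(\lambda-1)$-Lipschitz, optimizing $F^+$ over $\mathbb R$ gives the original value.

The arena $X$ repeats a *round* that evaluates $F^+$. Player 0 resolves each $\max$, player 1 resolves each $\min$, and summands are played in succession. An affine function $\alpha_0+\sum_j\alpha_j\mu_j$ is an edge with $c_j$-weight $-\alpha_j$, and with weight $\alpha_0$ in an extra coordinate $c_{k+1}$. Player 0 holds $B_j$ iff $\mu_j$ is minimized.

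Let $V_0(y)$ be the value of one round under the form $y$. Let $V_j(y)$ be the infimum or supremum, according to $\mathrm{opt}_j$, of $V_{j-1}(y-\mu c_j)$ over $\mu\in\mathbb R$. Then $V_k(c_{k+1})$ is the value of the expression.

When the constants are removed from $F^+$, the penalties become $\pm\lambda|\mu_j|$ and dominate the rest. Either side may set all its own variables to zero. This gives $V_j(0)=0$ and

$$V_{i-1}(\pm c_i)>0\ \text{ if }P_i=0,\qquad V_{i-1}(\pm c_i)<0\ \text{ if }P_i=1.\tag{6}$$

We work in Sect. 4.1 with an ordinary integer $t$.

*Claim.* Let $y_0$ be real with $V_j(y_0)>0$, and let $y$ be a positive multiple of a form infinitely close to $y_0$. Then player 0 wins every list $[B_1,\dots,B_j,y,\dots]$ on $X$ in the limit. The dual statement holds for player 1.

Scale $y$ to be infinitely close to $y_0$, and induct on $j$. For $j=0$ we have $V_0(y)>0$, so player 0 gains a fixed positive amount in every round.

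If player 1 holds $B_j$, some real $\mu$ has $V_{j-1}(y_0-\mu c_j)>0$. By induction, player 0 wins the corresponding test. Every play she wins in that test she also wins in the list.

If player 0 holds $B_j$, then (S1) and Lem. 4.4(1) let us assume that $y$ has entries in $\mathbb F_j$. For finite $\mu$, the form $y-\mu c_j$ is infinitely close to some real $y_0-\mu_0c_j$, on which $V_{j-1}$ is positive. For infinite $\mu$, it is a positive multiple of a form infinitely close to $\pm c_j$, and Eq. 6 applies. Eq. 6 also covers the tests of type (b). By induction she wins every test, and Lem. 4.4(2) proves the claim.

By the claim and Lem. 3.1(3), the sign of the expression determines the winner of $[B_1,\dots,B_k,c_{k+1},\top_0]$ with infinite capacities.

By Lem. 3.3 and Eq. 2, the objectives $[c_{k+1},\top_0]$ and $\mathsf{Cap}(c_{k+1})$ have the same winning regions in every arena. By Lem. 3.1(2,3), one may replace the other behind the batteries. The result is a Boolean formula of linear size over $\mathsf{Cap}(\pm c_j)$ and $\mathsf{Cap}(c_{k+1})$, and each $-c_j$ can be given its own coordinate. ∎

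### 5.2. Undecidability with Unlimited Accumulation

**Theorem 5.2.** *It is undecidable whether player 0 wins from a given vertex when the winning condition is Eq. 1 with $\mathsf{Cred}$ in place of $\mathsf{Cap}$.*

*Proof.* Emptiness of rational probabilistic automata with a strict cut-point is undecidable [Paz71]. Clearing denominators makes the following problem undecidable. Given integer matrices $M_i$, an integer row $\alpha\ge0$ and an integer column $v$, is $\alpha M_uv>0$ for some nonempty word $u$? Here $M_u$ is the product along $u$.

We make the matrices positive as in [Tur69]. Extend $M_i$ to $Z_i$ by two indices, the first with a zero row and the second with a zero column, so that all row and column sums vanish. Let $A_i=Z_i+qJ$, where $J$ is the all-ones matrix and $q$ makes every entry positive. Pad $\alpha$ with zeros. Pad $v$ with a zero and with an entry that makes its sum zero. Then $\alpha A_uv=\alpha M_uv$.

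Write $v=f-g$ with positive integer vectors $f,g$, and choose $C$ with $f\le Cg$.

The assumptions concern two vectors of counters $x,x'$, which belong to player 1. The guarantees concern vectors $y,y'$ and a counter $b$, which belong to player 0. A round has four stages. In each loop, the acting player chooses the coordinates $p$ and when to stop.

1. Player 0 repeatedly adds $1$ to every coordinate of $y$. The Büchi condition forbids staying here forever.
2. Player 1 repeatedly adds $\alpha$ to both $x$ and $y$.
3. One or more times, player 1 names a letter $i$. He repeatedly decrements some $x_p$ and adds row $p$ of $A_i$ to $x'$. He then repeatedly moves a unit from some $x_p'$ to $x_p$. Player 0 then does the same with $y,y'$.
4. Player 0 repeatedly decrements some $y_p$ and adds $g_p$ to $b$. Then player 1 repeatedly decrements some $x_p$ and subtracts $f_p$ from $b$.

These loops are weak computations in the sense of [Hac76]. A player who starts with $x\ge0$, $x'=0$ and always empties the counters turns $x$ into $xA_i$. We call this playing *exactly*.

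No player can do much better. Suppose $x,x'$ stay at least $-R$, and put $\hat x=x+x'+2R\mathbf 1$. If $\xi$ counts the decrements in the first loop of stage 3, then $0\le\xi\le\hat x$. So $\hat x$ becomes $\hat x+\xi(A_i-I)\le\hat xA_i$. The same holds for $\hat y$.

*Suppose $\alpha A_u(f-g)\ge1$ for some $u$.* In round $R$, player 1 adds $\alpha$ a large number $m$ of times, names $u$, and plays exactly. His counters stay non-negative. If $y,y'$ stay at least $-R$, the round ends with
$$b\le b_0+\hat y_0A_ug-m,$$
where $b_0,\hat y_0$ are the values after stage 1. He chooses $m$ to make this less than $-R$.

Thus some counter of player 0 drops below $-R$ in each round $R$. If she stays in a loop forever, she violates the Büchi condition or has a counter that is unbounded below. So player 1 wins.

*Suppose $\alpha A_uf\le\alpha A_ug$ for all nonempty $u$.* In round $R$, player 0 loads $y\ge C\hat x_0$, where $\hat x_0$ is the value at the start of the round, and then plays exactly. If $x,x'$ stay at least $-R$, then $b$ first gains at least $(C\hat x_0+m\alpha)A_ug$. It then loses at most $(\hat x_0+m\alpha)A_uf$, which is no more than it gained.

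If the assumptions hold, this applies to all sufficiently late rounds, and the last loop of stage 4 always ends. So $b$ is bounded below, and player 0 wins. ∎

## 6. Conclusion

Once energy objectives may be negated, the choice between finite capacity and unlimited accumulation determines whether the games can be solved. With finite capacities they have the complexity of real addition. In fixed dimension, their normal form retains a polynomial sufficient bound of the kind proved in [AMPR20]. With unlimited accumulation, a single implication is undecidable.

**Future Work.** The proof of Thm. 4.2 does not say how the exponents grow with $k$. The hardness proof uses deeply nested negations, so the exact complexity of the fragment in Eq. 1 also remains open.

## Appendix A. Proofs of Sect. 2 and Sect. 3

*Proof of Lem. 2.2.* For $S\subseteq\{1,\dots,k\}$, let $\mathrm{own}(S)$ be the winner of a play that satisfies $\mathsf{Cap}(c_i)$ exactly for $i\in S$. Let the players $R_1,\dots,R_k$ alternate, with $R_1\ne\mathrm{own}(\emptyset)$.

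After every original move $e$, for $r=1,\dots,k$ in turn, player $R_r$ announces a set $S_r$ and a *waste* in $\{0,K\}$ for each $i\in S_r$. The announcement is *valid* if $S_r\supsetneq S_{r-1}$ and $\mathrm{own}(S_r)=R_r$, where $S_0=\emptyset$. The arena remembers the latest sets.

Level $r$ has $k+1$ counters, all held by $R_r$. One counts the announcements that are invalid or that change $S_r$. The $i$th of the others receives $c_i(e)$ minus the waste whenever $i\in S_r$. The chain lists the counters level by level and ends in $\top_{R_k}$.

Let $S^*$ be the set of those $i$ for which the original play satisfies $\mathsf{Cap}(c_i)$. If all counters of level $r$ are bounded, then $S_r$ is eventually constant, valid, and contained in $S^*$.

Let $P$ follow a winning strategy of the original game, so that $\mathrm{own}(S^*)=P$. At each level with $R_r=P$, this player cycles through all subsets. She advances whenever the announcement is invalid, or the least $c_i$-weight of an infix so far decreases for some $i\in S_r$. She wastes $K$ exactly when the counter is positive.

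Suppose the levels below such an $r$ are bounded. Then eventually $S_{r-1}\subsetneq S^*$, because their owners differ. From some time on, she would therefore never leave $S^*$. So she settles on some valid subset of $S^*$, and the waste rule keeps all counters of level $r$ bounded.

Thus the first unbounded counter is not hers. If there is none, then $S_k=S^*=\{1,\dots,k\}$ and $R_k=P$. So $P$ wins the chain, and determinacy finishes the proof. ∎

*Proof of Lem. 3.1.* Let $\sigma$ win $[B,\Omega]$ for the holder, allowing $a=\infty$ for now. There are a finite $\sigma$-play and a finite $b$, equal to $a$ if $a<\infty$, after which $\sigma$ keeps all infixes within $b$. Otherwise, successive extensions would give a $\sigma$-play outside $\mathsf B_a(c)$. By prefix independence, $P$ wins from some vertex $u$ while keeping *all* infixes within $b$. Call this strategy *safe*.

(1) Let $A$ be the $P$-attractor of $u$. By (F2) and induction on the number of vertices, $P$ wins on $X\setminus A$ with the bound $(|X|-|A|)(a+K)$. If the play enters $A$, then $P$ attracts it to $u$ and plays safely. The total bound is at most $|X|(a+K)\le N(a+1)$. For $a=\infty$, the same induction gives some finite bound.

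(2) Take the product of $X$ with the automaton that tracks the largest and smallest $c$-weight of a suffix of the play so far. Let $\mathcal Y$ consist of its $P$-subarenas in which both values stay in $[-a,a]$.

If $P$ wins $\Omega$ from a vertex of some $Y\in\mathcal Y$, that strategy projects to one that wins $[B,\Omega]$ in $X$. Conversely, if $P$ wins $[B,\Omega]$ somewhere in $X$, the edges used by a safe strategy form such a $Y$. The last sentence of (2) follows by applying this to all subarenas of $X$ and using (F1).

(3) Apply the case $a=\infty$ of (1) to the winning region of the holder of $B_1$. It shows that every sufficiently large $a_1$ gives the same regions as $a_1=\infty$. Fix such an $a_1$. By (2), it remains to apply induction on $r$ to finitely many arenas. ∎

*Proof of Lem. 3.3.* Let $P=0$. Under a canonical strategy, infinitely many strict edges drive the $z$-weights to $+\infty$, by Eq. 2. Otherwise the play eventually stays in the core, where the $z$-weights are bounded and $\Omega$ holds. This proves "if", and dually for player 1.

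For "only if", we partition the vertices into a $0$-subarena $X_0$ and a $1$-subarena $X_1$. On each, its player will have a certificate and win $\Omega$ on the core. The first part then forces $X_1=\emptyset$.

Certificates depend only on the signs of simple cycles. These form a finite homogeneous rational system, so we may assume that $z$ is integral. Let $Z$ bound its edge weights in absolute value.

Consider the game with an integer counter that is updated by $z$. Player 0 wins once the counter exceeds $M$, player 1 wins once it is negative, and infinite plays are decided by $\Omega$. A higher counter is better for player 0. So there are thresholds $h(v)\in[0,M+1]$ such that she wins from $(v,x)$ iff $x\ge h(v)$.

For large $M$, some interval $[x_0-Z,x_0+Z]\subseteq[0,M]$ contains no threshold. Let $X_0=\{v:h(v)<x_0\}$, and let $X_1$ be the rest. For an edge $e$ from $v$ to $u$, put $d(e)=h(v)+z(e)-h(u)$.

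Let $v\in X_0$. From $(v,h(v))$, a move preserves the win of player 0 iff $d(e)\ge0$. Such a move has $h(u)\le h(v)+Z<x_0$. These edges therefore form a $0$-subarena on $X_0$. Marking those with $d(e)>0$ as strict gives a certificate.

On its core, she uses her winning strategy from $(v,h(v))$. This strategy takes only edges with $d(e)\ge0$, so it stays in the core. There the counter always equals the threshold of the current vertex. The play is thus infinite and lies in $\Omega$.

The argument for $X_1$ is dual, using the positions $(v,h(v)-1)$ and the edges with $d(e)\le0$. ∎

## Appendix B. Proofs of Sect. 4

*Proof of Lem. 4.3.* First let $k=1$. The implication from left to right is clear, so suppose the left side fails.

If $Q_1=\forall$, there is an $e$ for which almost every $n$ has a counterexample. Let $\xi(n)$ be one.

If $Q_1=\exists$, then for every $e$, almost every $n$ has a counterexample. Let $\xi(n)$ be a counterexample for the largest $e\le n$ that has one. For each fixed $e$, this largest value is at least $e$ for almost every $n$. By monotonicity, $\Phi(e,n,\xi(n))$ then fails for almost every $n$.

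For general $k$, move the quantifier outwards across one pair $Q_je_j\,\mathcal Un_j$ at a time. At each step, the function obtained so far is the new variable $\xi$. ∎

*Proof of Lem. 4.5.* Write $x\asymp_jx'$ if $x/x'$ is a unit of $O_j$. A finite set of positive elements is a frame iff no two members are $\asymp_1$-related and $m\asymp_jm'$ always implies $m/m'\in\mathbb F_j$. The label that belongs to two members is the largest label between them.

For the first claim, we extend the frame by at most $ks$ members so that its $\mathbb F_1$-span contains $\mu$. Start with the remainder $x=\mu$. While $x\ne0$, take the least $j\le k+1$ such that $x\asymp_jm$ for a current member $m$. By (S1), $x=\lambda m+x'$ with $\lambda\in\mathbb F_j$ and $x'/m$ $j$-infinitesimal. If $j>1$, add $|\lambda|m$ to the frame. Continue with $x'$.

The enlarged set is a frame. Indeed, suppose $|\lambda|m\asymp_im'$ for a member $m'$. If $i<j$, then $x\asymp_im'$, against the choice of $j$. So $i\ge j$ and $m\asymp_im'$, which gives $|\lambda|m/m'\in\mathbb F_i$.

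The member $m$ can always be taken from the original frame. A member added at level $j'$ is $\asymp_{j'}$-related to an original one. All later remainders are $j'$-infinitesimal relative to it, so they can be related to it only at levels above $j'$.

Each pair $(m,j)$ is used at most once, because later remainders are $j$-infinitesimal relative to $m$. Only $2\le j\le k+1$ adds a member. So the process stops after at most $ks$ additions. The coordinates of $\mu$ in the extended frame are the scalars of the shift.

For the second claim, we extend the frame to match the prescribed labels, and let $\mu$ be the prescribed combination of its members. At the two ends, use the ratio $t^{-n_g}$ for a label $g$.

Between two old members with label $g$, use the ratio $t^{-n_{g'}}$ for each new label $g'<g$. The remaining quotient lies in $\mathbb F_{g+1}$ and is $g$-infinitesimal, and so are its positive roots. Share it equally among the positions labelled $g$. ∎

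## Appendix C. Proof of Lem. 5.1

Membership in a language of $\mathrm{AEXP(poly)}$ has the following standard form. An existential and a universal player alternately choose polynomially many bit strings. A deterministic machine then accepts or rejects within $T=2^m$ steps, where $m$ is polynomial.

We use a stack machine whose state set $S$ has polynomial size and contains the input. Each chosen string is on a pop-only stack, and there are two work stacks, initially all zeros. All stack contents are infinite. A step either pushes a bit, or pops a bit and branches on it. The accepting state idles.

**Encoding.** Encode $b_1b_2\cdots$ by $\sum_i(2b_i+1)5^{-i}$. Every code is within $0.05$ of $\{0.3,0.7\}$. Pushing $b$ is the map $x\mapsto(x+2b+1)/5$, and popping $b$ is its inverse.

A *configuration* is a point $(s,x,\varepsilon)$ of a unit cube. Here $x$ holds the stacks, $\varepsilon$ is a tolerance, and the states $q$ are represented by distinct multiples $s_q$ of $1/|S|$.

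A transition from $q$ to $q'$ with affine stack map $f$ has the following *slacks* on a pair of configurations:

$$\tfrac1{3|S|}-|s-s_q|,\quad\tfrac1{3|S|}-|s'-s_{q'}|,\quad\varepsilon-\|x'-f(x)\|_\infty,\quad\varepsilon'-6\varepsilon,\quad0.01-\varepsilon'.$$

For every state and every universal stack $i$, add an *escape* to the accepting state. It has $f=\mathrm{id}$ and the further slack $\mathrm{dist}(x_i,\{0.3,0.7\})-0.09$.

Let $D_0$ be the maximum, over all transitions, of the least slack. Let $\lambda$ be an $\ell_1$-Lipschitz constant for $D_0$. Define

$$D_{i+1}(p,p')=\max_r\ \min\big(D_i(p,r),D_i(r,p')\big).$$

Every $D_i$ is $\lambda$-Lipschitz, so the inner minimum equals

$$\min_{u,v}\Big[D_i(u,v)+\lambda\min\big(\|(u,v)-(p,r)\|_1,\ \|(u,v)-(r,p')\|_1\big)\Big].$$

This is a metric version of the abbreviation trick of [FR74]. It mentions $D_i$ once, so $D_m$ has a prenex expression of polynomial size.

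In the final expression, the players choose the initial values of their stacks in order, with the existential player maximizing. We then maximize $D_m$ over the initial tolerance and over final configurations whose state coordinate is accepting. Clearing denominators makes the body a term.

All optima are attained. So it suffices to show that the winner of the string game can force an outcome of the right strict sign.

**Members.** The existential player reads a universal real by popping it exactly for as long as the result stays in $[0,1]$, and pads the string with zeros. She answers with exact codes.

Follow the run exactly, with tolerance $7^{\tau-T}/200$ at time $\tau$. If a pop is impossible, that stack value lies outside $[0.2,0.4]\cup[0.6,0.8]$, and she escapes. Either way, the accepting state is reached with all slacks positive.

**Non-members.** The universal player uses exact codes. The two possible pops of a real differ by $2$, so at most one of them lands in $[-0.01,1.01]$. He reads an existential real by following such pops, and pads the string with zeros.

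Consider $T$ transitions with non-negative slacks. Let $\bar x_\tau$ result from applying their stack maps exactly. These maps are $5$-Lipschitz and the tolerances grow by a factor of at least $6$. By induction,
$$\|x_\tau-\bar x_\tau\|_\infty\le\varepsilon_\tau\le0.01.$$

So all entries of $\bar x_\tau$ lie in $[-0.01,1.01]$, and every pop returns the intended bit. The universal stacks stay within $0.06$ of $\{0.3,0.7\}$, so no escape occurs. The transitions therefore follow the true run, which does not accept. Hence the outcome is negative. ∎
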